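# Spectral Marked Point Processes Without Spurious Local Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-stationary influence kernel can be modeled as a finite sum of products of feature functions and fitted by maximum likelihood. The fitting problem is non-convex. It also falls outside the usual theory of low-rank optimization, because the likelihood sees only pairs of events in causal order. We prove that a log-determinant penalty and a polylogarithmic excess of features remove all inaccurate local optima. For features expanded in a time-localized basis, every second-order stationary point of the penalized empirical likelihood satisfies an oracle inequality, and such points attain the minimax rate for smooth finite-rank kernels up to logarithms. No incoherence, spectral gap or special initialization is needed. The result follows from a dimension-free theorem on matrix factorization under a causal mask. In that setting, $O(R\log^2(1/\varepsilon))$ features suffice for relative accuracy $\varepsilon$ at rank $R$. With ordinary weight decay, order $\varepsilon^{-1/2}$ features are necessary already at rank two.

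## 1 Introduction

Earthquakes, crimes and infections are recorded as sequences of events, each with a time and a mark. A self-exciting point process (Hawkes, 1971) describes such data through an influence kernel $k(x',x)$, the effect of an event $x'$ on the rate of a later event $x$. To go beyond stationary kernels, Zhu et al. (2022) proposed the representation $k(x',x)=\sum_l\psi_l(x')\phi_l(x)$, with feature functions trained by gradient methods. They proved that the true kernel maximizes the expected log-likelihood, and that the global maximizer in a fixed basis is asymptotically normal. They left open which kernels can be learned in this way.

Results about the global maximizer do not settle this question, since training finds only a local optimum. Causality creates a particular difficulty. The features define $k(x',x)$ for all pairs, but the data carry no information when $x'$ comes after $x$. If $\phi_l$ is supported before $\psi_l$, their product can be arbitrarily large without changing the likelihood. Such invisible components can occupy every feature and prevent a long-range effect from being learned. Section 4 gives examples where this happens.

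**Contribution.** We give a global guarantee for training the basis-expansion version of the model (Zhu et al., 2022, Appendix D).

- We prove a landscape theorem for general causal losses (Theorem 3.3). With a log-determinant penalty, every second-order stationary point is accurate. The required width does not depend on the dimension or on the number of time bins.
- We deduce a finite-sample guarantee for the likelihood (Theorem 3.5). With $M$ trajectories and $S$ basis functions, the squared error is at most the rank-$R$ approximation error plus $RS/M$, up to logarithms. This gives the minimax rate for smooth features (Corollary 3.6).
- Gradient descent from a random start converges to an accurate point almost surely. A trust-region method reaches one in polynomially many iterations.
- The landscape theorem fails for ordinary weight decay, and its logarithmic excess of features cannot be removed (Proposition 4.1).

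**Related work.** The finite-rank kernel model was developed further by Dong et al. (2023) and is surveyed by Cheng et al. (2025). Algorithmic recovery guarantees for non-stationary kernels use convex formulations in the unfactored kernel (Cheng et al., 2024, building on Juditsky et al., 2020). Hansen et al. (2015) and Bacry et al. (2020) prove oracle inequalities for convex estimators with sparse coefficients or a low-rank network matrix. Mossel & Sridhar (2026) recover the dependency graph of a non-stationary process. We know of no earlier guarantee for local optima of the factored likelihood.

Landscape theorems for low-rank factorization typically assume restricted strong convexity (Bhojanapalli et al., 2016; Zhang, 2022; McRae & Zhang, 2026), or random sampling and incoherence (Ge et al., 2016). A causal loss is constant along some rank-one directions, so its restricted strong convexity constant is zero. Deterministic sampling patterns can produce many spurious minima (Yalçın et al., 2022). Positive results for time-invariant linear systems include Åström & Söderström (1974) and Hardt et al. (2018).

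Several of our tools are known. The log-determinant penalty is due to Fazel et al. (2003). Testing curvature along the weakest feature is standard in overparameterized factorization (Zhang, 2022), and bounding the statistical error of all stationary points follows Loh & Wainwright (2015). Lemma 3.2 is a form of the potential bound of online regression (Vovk, 2001; Azoury & Warmuth, 2001). The new step is to localize the optimality conditions in time and count the features spent at each scale.

## 2 Method

### 2.1 Background: Marked temporal point process

Events lie in $\mathcal X=[0,1)\times\mathcal M$, with $dx=dt\,dm$ for a probability measure $dm$ on the mark space. Write $t(x)$ for the time of $x$ and $\mathbb N$ for the counting measure of a trajectory. For a background rate $\mu>0$, the conditional intensity and the kernel norm are

$$
\lambda[k](x)=\mu+\int_{t(x')<t(x)}k(x',x)\,d\mathbb N(x'),\qquad 
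\|k\|_2^2=\iint_{t(x')<t(x)}k(x',x)^2\,dx'dx .
$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Spectral representation for influence kernel

Split $[0,1)$ into $n$ equal bins, where $n$ is a power of two. On each bin take the orthonormal polynomials of degree at most $q$. Multiply them by orthonormal mark features $g_1,\dots,g_p$ satisfying $\sum_l g_l(m)^2\le C_0p$. Ordering the products by bin gives an orthonormal system $b(x)\in\mathbb R^S$, with $S=n(q+1)p$ and $|b(x)|^2\le C_0(q+1)S$.

A model of width $r$ has features $\phi=U^\top b$ and $\psi=V^\top b$, where $U,V\in\mathbb R^{S\times r}$. Its kernel is

$$
k_K(x',x)=\sum_{l=1}^r\psi_l(x')\phi_l(x)=b(x)^\top K\,b(x'),\qquad K=UV^\top .
$$

The bins divide $K$ into $n\times n$ blocks. Let $\mathcal P$ set the blocks strictly above the diagonal to zero, and call $K$ *causal* if $\mathcal PK=K$. Then

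$$
c_q\|\mathcal PK\|_F^2\le\|k_K\|_2^2\le\|\mathcal PK\|_F^2 \tag{1}
$$

with $c_q>0$ depending only on $q$. Below the diagonal this is orthonormality. On a diagonal block it holds because products of the time polynomials are linearly independent on the triangle $t'<t$.

### 2.3 Penalized maximum likelihood

Given $M$ trajectories, let

$$
\ell[k]=\frac1M\sum_{j=1}^M\Big(\int_{\mathcal X}\operatorname{Log}\lambda_j[k]\,d\mathbb N_j-\int_{\mathcal X}\lambda_j[k]\,dx\Big).
$$

Here $\operatorname{Log}$ equals $\log$ on an interval $[c_1,c_2]$, and is continued outside it by the second-order Taylor polynomials at the endpoints. Zhu et al. (2022) assume that all intensities stay in such an interval, and the extension lets us drop that assumption. Near any kernel whose intensities at the observed events lie in $(c_1,c_2)$, $\ell$ is the ordinary log-likelihood.

With a normalization $\alpha>0$, put $f(K)=-\ell[k_K]/\alpha$. We minimize

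$$
F(U,V)=f(UV^\top)+\frac{\tau^2}{2}\Big[\log\det\Big(I+\frac{U^\top U}{\tau}\Big)+\log\det\Big(I+\frac{V^\top V}{\tau}\Big)\Big]. \tag{2}
$$

The penalty acts like weight decay on small features and grows logarithmically on large ones. A point is *second-order stationary* if $\nabla F=0$ and $\nabla^2F\succeq0$. Every local minimizer has this property.

**Learning algorithm.** We consider gradient descent on (2), and the trust-region method in Algorithm 1 (Appendix A).

## 3 Theoretical guarantees

We first state a deterministic theorem for a general loss $f$ in (2), and then apply it to the likelihood. Proofs are in Appendix B.

**Assumption 3.1 (Causal loss).** (A1) $f=\sum_{i=1}^nf_i$, where $f_i$ is $C^2$ and depends only on the $i$-th block row of $\mathcal PK$. (A2) For some $\kappa\ge1$ and all $K,\Delta$,

$$
\|\mathcal P\Delta\|_F^2\le\nabla^2f(K)[\Delta,\Delta]\le\kappa\|\mathcal P\Delta\|_F^2 .
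$$

Low-rank arguments usually project onto the column space of the true matrix. Here that projection would mix visible and invisible entries. The following lemma supplies a triangular replacement, $I-\Xi$, whose squared Frobenius norm exceeds the rank by only a logarithmic factor.

**Lemma 3.2 (Triangular replacement for a projection).** For every matrix $A$ there is a square upper triangular $\Xi$ with

$$
\|\Xi\|\le1,\qquad\|\Xi A\|\le1,\qquad\|I-\Xi\|_F^2\le\log\det(I+AA^\top).
$$

**Theorem 3.3 (Every second-order stationary point is accurate).** Let $f$ satisfy Assumption 3.1, let $\tau>0$, and let $A$ have rank at most $R$, where $R\ge1$. Suppose $\nabla f(A)=Z+Z'$ for causal matrices satisfying

$$
|\langle Z,Y\rangle|\le\frac{\tau}{16}\sqrt{\operatorname{rank}Y}\,\|\mathcal PY\|_F\quad\text{for all }Y,\qquad\|Z'\|_F\le\eta. \tag{3}
$$

Put $L_A=\log(e+\|A\|/\tau)$. There is an absolute constant $C$ such that, if

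$$
r\ge C\big(\kappa^2RL_A^2+\eta^2/\tau^2\big), \tag{4}
$$

then every second-order stationary point of $F$ satisfies

$$
\|\mathcal P(UV^\top-A)\|_F^2\le C\big(\kappa^2\tau^2RL_A+\eta^2\big). \tag{5}
$$

From any start $(U_0,V_0)$, Algorithm 1 returns a point satisfying (5) within $1+2(F(U_0,V_0)-\inf f)/(\kappa\tau^2)$ iterations.

In the application, $Z$ is sampling noise and $Z'$ is approximation error. The bound (5) does not involve $r$, so the rank need not be known and extra width costs no accuracy.

The proof runs forward in time. Let $\rho_i$ be one plus the energy that the weakest combination of the features $\psi_l$ has accumulated by bin $i$, in a suitable normalization. The curvature condition and Lemma 3.2 bound the squared error up to bin $i$ by a multiple of $\rho_iRL_A$. On the other hand, each feature beyond the first $R$ that is used at level $\rho_i$ costs about $\rho_i$. So only $O(\kappa^2RL_A)$ features can be used while $\rho_i$ doubles. Only $O(L_A)$ doublings matter, and therefore some feature remains almost unused. That feature provides a descent direction at any inaccurate point.

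**Assumption 3.4 (Data).** The trajectories are independent with intensity $\lambda[k^*]$, where $\mu$ is known and $0\le k^*\le\bar k$ for some $\bar k>0$.

The true kernel $k^*$ need not be smooth or of finite rank.

**Theorem 3.5 (Kernel recovery at every local optimum).** Under Assumption 3.4, there are constants $C_1,C_2,C_3,C$, depending only on $\mu,\bar k,q,C_0$, with the following property. Let $L=\log M\geq 1$, suppose $M\ge CS^2L^4$, and set

$$
c_1=\mu/2,\qquad c_2=C_1L,\qquad\alpha=\frac1{C_2L^2},\qquad\tau^2=\frac{C_3SL^6}{M}.
$$

Fix $\varepsilon\in(0,1)$ and a matrix $A$ with rank at most $R$ and $\|A\|\le M$. Put $a^2=\|k_A-k^*\|_2^2/\varepsilon$, and suppose

$$
r\ge C\Big(RL^6+\frac{Ma^2}{SL^2}\Big).
$$

Then the following hold with probability at least $1-\varepsilon-3/M$.

(i) Every second-order stationary point of (2) satisfies

$$
\|k_{UV^\top}-k^*\|_2^2\le C\Big(L^4a^2+\frac{RSL^{11}}{M}\Big). \tag{6}
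$$

(ii) Started at zero, Algorithm 1 returns a point satisfying (6) within $CSM$ iterations.

(iii) Given a bounded set of initial values, gradient descent with any sufficiently small constant step converges to a point satisfying (6) from almost every initial value in the set.

Thus local training learns any bounded non-negative kernel that is well approximated at low rank on the causal triangle. For smooth features the resulting rate is optimal up to logarithms.

**Corollary 3.6 (Minimax rate).** Let $\mathcal M=[0,1]^{D-1}$, and fix $R$, $B$ and $s>D/2$. Consider non-negative kernels $k^*=\sum_{l\le R}\psi_l(x')\phi_l(x)$ whose features have Hölder $C^s$ norm at most $B$. For a suitable piecewise polynomial basis, large $M$ and any $r\ge C\log^6M$, with probability tending to one uniformly over the class, every second-order stationary point satisfies

$$
\|k_{UV^\top}-k^*\|_2^2\le C\,M^{-2s/(2s+D)}\log^{11}M .
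$$

Conversely, every estimator has squared error at least $cM^{-2s/(2s+D)}$ with probability at least $1/2$ for some kernel in the class. For $C^s$ kernels of unrestricted rank, the lower bound is $cM^{-2s/(2s+2D)}$.

The finite-rank representation therefore halves the effective dimension, and every local optimum realizes this gain.

## 4 Examples

Two examples show the role of the penalty and of the width in Theorem 3.3. Both use blocks of size one and the loss $f(K)=\frac12\|\mathcal P(K-Y)\|_F^2$, which satisfies Assumption 3.1 with $\kappa=1$. In both, $A$ is an exponentially decaying kernel together with one delayed effect.

**Proposition 4.1.** Let $r\ge2$.

(a) Replace the penalty in (2) by weight decay $\frac\gamma2(\|U\|_F^2+\|V\|_F^2)$. There is a rank-two matrix $A=Y$ such that, for every $\gamma\ge0$, some local minimizer of width $r$ has
$$\|\mathcal P(UV^\top-A)\|_F\ge\frac{\|A\|}{15r^2}.$$

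(b) Keep the penalty in (2), with $\tau=1$. There are $Y$ and a rank-two $A$, with $\|\nabla f(A)\|_F\le1$ and $r\le L_A\le Cr\log r$, such that some local minimizer of width $r$ has $\|\mathcal P(UV^\top-A)\|_F^2\ge r^4/4$.

By (a), guaranteeing relative accuracy $\varepsilon$ with weight decay, or with no penalty, requires $r\ge(15\varepsilon)^{-1/2}$ even without noise. Theorem 3.3 with $\tau=\varepsilon^2\|A\|$ needs only $r=O(\log^2(1/\varepsilon))$ as $\varepsilon\to0$. By (b), the factor $L_A^2$ in (4) cannot be replaced by $o(L_A/\log L_A)$.

## 5 Discussions

We have shown that factoring a causal influence kernel need not create inaccurate local optima, provided that the penalty is logarithmic and the model is slightly wider than the truth. Theorem 3.3 uses nothing about point processes beyond Assumption 3.1. It also covers, for example, matrix completion with a triangular observation pattern.

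The result has limits. The features are linear in a fixed, time-localized basis, so the training of hidden layers is not analyzed. Theorem 3.5 needs $M$ to exceed $S^2$, a known background rate and a non-negative kernel. Its constants depend on the time horizon, which we have absorbed into $\mu$ and $\bar k$, and its powers of $\log M$ are not optimized. The polynomial iteration bound is proved for Algorithm 1, and not for plain gradient descent. The exact power of $L_A$ in (4) remains open.

## Appendix A. Algorithms

Dividing $U,V$ by $\sqrt\tau$ and replacing $f(K)$ by $f(\tau K)/\tau^2$ reduces (2) to the case $\tau=1$. This preserves Assumption 3.1 and divides $A,Z,Z',\eta$ by $\tau$. We take $\tau=1$ here and in Appendix B.2.

Call $(U,V)$ *balanced* if $U^\top U=V^\top V$. At a balanced point put $W=I+U^\top U$ and $G=-\nabla f(UV^\top)$. The matrix $G$ is causal. For a step $\delta=(\dot U,\dot V)$ define

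$$
\|\delta\|_{\rm loc}^2=\|\mathcal P(\dot UV^\top)\|_F^2+\|\dot UW^{-1/2}\|_F^2+\|\dot VW^{1/2}\|_F^2,
$$

$$
\operatorname{gain}(\delta)=-\langle\nabla F,\delta\rangle+\langle G,\dot U\dot V^\top\rangle .
$$

**Algorithm 1 (Trust-region learning).** Repeat the following steps.

1. From a singular value decomposition $UV^\top=Q_1\Sigma Q_2^\top$, reset $U=Q_1\Sigma^{1/2}$ and $V=Q_2\Sigma^{1/2}$, padded with zeros to $r$ columns.
2. Find $\delta$ maximizing $\operatorname{gain}(\delta)$ over $\|\delta\|_{\rm loc}\le1$, to additive accuracy $\kappa/2$.
3. If $\operatorname{gain}(\delta)\le5\kappa/2$, return $(U,V)$. Otherwise add $\delta$ to $(U,V)$.

Step 2 maximizes a quadratic over an ellipsoid in $2Sr$ variables. This is the standard trust-region subproblem (Moré & Sorensen, 1983), solved by an eigendecomposition and a scalar root search.

## Appendix B. Proofs

### B.1 Proof of Lemma 3.2

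Cholesky factorization in reverse order gives $I+AA^\top=HH^\top$, with $H$ upper triangular and with positive diagonal. Let $\Xi=H^{-1}$. Then $\Xi\Xi^\top+(\Xi A)(\Xi A)^\top=I$, which gives the first two bounds. Since $\|\Xi\|_F^2\le\operatorname{tr}I$,

$$
\|I-\Xi\|_F^2\le2\sum_l(1-\Xi_{ll})\le-2\sum_l\log\Xi_{ll}=\log\det(I+AA^\top).\qquad\square
$$

### B.2 Proof of Theorem 3.3

Call a balanced point *settled* if $\operatorname{gain}(\delta)\le3\kappa$ whenever $\|\delta\|_{\rm loc}\le1$.

**Lemma B.1.** Every second-order stationary point is settled. Algorithm 1 returns a settled point within the stated number of iterations.

*Proof.* Take a balanced point and a step with $\|\delta\|_{\rm loc}\le1$. Let $a_1,a_2,a_3$ be the three norms in the definition of $\|\delta\|_{\rm loc}$. The change in $UV^\top$ is $\Delta=\dot UV^\top+U\dot V^\top+\dot U\dot V^\top$. Since $\|UW^{-1/2}\|\le1$,

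$$
\|\mathcal P\Delta\|_F\le a_1+a_3+a_2a_3\le\sqrt3\,\|\delta\|_{\rm loc}.
$$

By concavity of $\log\det$, the penalty exceeds its linearization by at most $\frac12(\|\dot UW^{-1/2}\|_F^2+\|\dot VW^{-1/2}\|_F^2)\le\frac12\|\delta\|_{\rm loc}^2$. With (A2) this gives

$$
F((U,V)+\delta)\le F(U,V)-\operatorname{gain}(\delta)+2\kappa\|\delta\|_{\rm loc}^2. \tag{7}
$$

At a stationary point, $GV=U(I+U^\top U)^{-1}$ and $G^\top U=V(I+V^\top V)^{-1}$. Computing $U^\top GV$ in both ways gives $I-(I+U^\top U)^{-1}=I-(I+V^\top V)^{-1}$, so the point is balanced. If also $\nabla^2F\succeq0$, apply (7) to $h\delta$ and let $h\to0$. This gives $\operatorname{gain}(\delta)\le2\kappa\|\delta\|_{\rm loc}^2$, so the point is settled.

Step 1 of the algorithm does not increase $F$. Indeed, let $\sigma_l$ be the singular values of $UV^\top$, and choose an orthogonal $O$ with $OVU^\top\succeq0$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

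$$
\prod_l(1+\sigma_l)^2=\det(I+U^\top OV)^2\le\det(I+U^\top U)\det(I+V^\top V),
$$

and balanced factors attain equality. By (7), each accepted step decreases $F$ by at least $\kappa/2$. Since $F\ge\inf f$, the iteration bound follows. At termination the maximal gain is at most $3\kappa$. $\square$

It remains to prove (5) at a settled point. Applying the definition to $\pm\delta$ and rescaling gives, for all steps,

$$
|\langle\nabla_UF,\dot U\rangle|\le3\kappa\|(\dot U,0)\|_{\rm loc},\qquad\langle G,\dot U\dot V^\top\rangle\le3\kappa\|\delta\|_{\rm loc}^2, \tag{8}
$$

where $\nabla_UF=-GV+UW^{-1}$.

**Notation.** Put $\hat U=UW^{-1/2}$ and $\hat V=VW^{1/2}$. Then $K=UV^\top=\hat U\hat V^\top$ and $\|\hat U\|\le1$. Let $E=\mathcal P(A-K)$. A subscript $i$ on a matrix denotes its first $i$ block rows. Define

$$
\rho_i=1+\lambda_{\min}(\hat V_i^\top\hat V_i),\qquad w_i=\|\hat U_i\|_F^2,\qquad e_i^2=\|E_i\|_F^2+w_i .
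$$

The sequence $\rho_i$ is non-decreasing. Let $\sigma_1\ge\dots\ge\sigma_r$ be the eigenvalues of $U^\top U$. By balance, the nonzero ones are the nonzero singular values of $K$, and

$$
w_n=\sum_{l=1}^r\frac{\sigma_l}{1+\sigma_l},\qquad\rho_n=1+\sigma_r(1+\sigma_r). \tag{9}
$$

Finally put $d=2RL_A$, $\nu=\sqrt{r+R}/16+\eta$ and $\zeta_i=\langle\nabla f(A)_i,E_i\rangle$. Applying (3) to $A_i-K_i$, padded with zero rows, gives $|\zeta_i|\le\nu e_i$.

**Step 1: the gradient up to bin $i$.** Choose a unit vector $\xi$ with $|\hat V_i\xi|^2=\rho_i-1$. Let $\dot U=u\xi^\top W^{1/2}$ and $\dot V=v\xi^\top W^{-1/2}$, where $u$ is supported on the first $i$ bins. Then $\dot U\dot V^\top=uv^\top$ and $\dot UV^\top=u(\hat V\xi)^\top$. In the latter matrix, $\mathcal P$ removes all columns after bin $i$. Hence $\|\delta\|_{\rm loc}^2\le\rho_i|u|^2+|v|^2$. Taking $|u|^2=1/(2\rho_i)$ and $|v|^2=1/2$ in (8) yields

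$$
\|G_i\|\le6\kappa\sqrt{\rho_i}. \tag{10}
$$

**Step 2: the error up to bin $i$.** By (A1) and (A2), $f_1+\dots+f_i$ is $1$-strongly convex in the causal entries of the first $i$ block rows. Therefore

$$
\|E_i\|_F^2\le\langle G_i,A_i-K_i\rangle+\zeta_i. \tag{11}
$$

Apply Lemma 3.2 to $A_i$ and put $T=I-\Xi$. Then $\|T\|_F^2\le R\log(1+\|A\|^2)\le d$. Because $T$ and $\Xi$ are upper triangular, $T^\top G_i$ is causal, and $\mathcal P(\Xi Y)=\mathcal P(\Xi\,\mathcal PY)$ for all $Y$. Split

$$
A_i-K_i=T(A_i-K_i)+\Xi A_i-\Xi K_i .
$$

For the first two terms,

$$
\langle G_i,T(A_i-K_i)\rangle=\langle T^\top G_i,E_i\rangle\le\|G_i\|\sqrt d\,e_i,\qquad\langle G_i,\Xi A_i\rangle\le R\|G_i\|.
$$

For the third, let $\dot U$ equal $\Xi U_i$ on the first $i$ block rows and zero elsewhere. Then

$$
\langle\nabla_UF,\dot U\rangle=-\langle G_i,\Xi K_i\rangle+w_i-\langle\hat U_i,T\hat U_i\rangle .
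$$

We have $\langle\hat U_i,T\hat U_i\rangle\le\|\hat U_i\|_F\|T\|_F\|\hat U_i\|\le\sqrt d\,e_i$. Also $\mathcal P(\Xi K_i)=\mathcal P(\Xi A_i)-\mathcal P(\Xi E_i)$, so

$$
\|(\dot U,0)\|_{\rm loc}^2\le(\sqrt R+\|E_i\|_F)^2+w_i\le(\sqrt R+e_i)^2 .
$$

Thus (8) gives

$$
-\langle G_i,\Xi K_i\rangle\le-w_i+\sqrt d\,e_i+3\kappa(\sqrt R+e_i).
$$

Inserting the three bounds in (11) and using (10), we obtain $e_i^2\le10\kappa\sqrt{\rho_id}\,e_i+9\kappa^2\rho_id+\zeta_i$. Young's inequality then gives

$$
\tfrac34e_i^2\le109\kappa^2\rho_id+\zeta_i . \tag{12}
$$

Since $\zeta_i\le e_i^2/4+\nu^2$, it follows that

$$
e_i^2\le218\kappa^2\rho_id+2\nu^2 . \tag{13}
$$

**Step 3: a bound that does not involve $\rho_n$.** Let $\beta=\|A\|_F$. Taking $\dot U=U$ in (8) gives $-\langle G,K\rangle+w_n\le3\kappa(\beta+e_n)$. By (A2) and (3),

$$
\langle G,A\rangle=\langle\nabla f(A)-\nabla f(K),A\rangle-\langle\nabla f(A),A\rangle\le(\kappa e_n+\nu)\beta .
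$$

Put $y=3\kappa(1+\beta)+\nu$. Then (11) gives $e_n^2\le ye_n+y^2$, so $e_n\le2y$. Since $\beta\le\sqrt R\|A\|$ and $d\ge2R$,

$$
e_n^2\le36\kappa^2d(1+\|A\|)^2+8\nu^2 . \tag{14}
$$

**Step 4: counting the features.** Let $I=\{i',\dots,i\}$ be an interval of bins. Let $\hat U_I$ be the corresponding rows of $\hat U$, and put $w(I)=\|\hat U_I\|_F^2$. The rectangle with rows in $I$ and columns in the first $i'$ bins is entirely causal. On it, $A$ has rank at most $R$, while $K$ equals $X=\hat U_I\hat V_{i'}^\top$. We have $XX^\top\succeq(\rho_{i'}-1)\hat U_I\hat U_I^\top$. Write $s_l(\cdot)$ for singular values. The Eckart–Young theorem and $\|\hat U_I\|\le1$ give

$$
\|E_i\|_F^2\ge\sum_{l>R}s_l(X)^2\ge(\rho_{i'}-1)\sum_{l>R}s_l(\hat U_I)^2\ge(\rho_{i'}-1)(w(I)-R).
$$

Adding $w_i\ge w(I)-R$, we get

$$
w(I)\le R+e_i^2/\rho_{i'} . \tag{15}
$$

Let $J=\lceil2\log_2(1+\|A\|)\rceil$, so that $J+1\le5L_A$. Partition the bins into the intervals

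$$
I_l=\{i:2^l\le\rho_i<2^{l+1}\}\quad(0\le l<J),\qquad I_J=\{i:\rho_i\ge2^J\}.
$$

Apply (15) to each non-empty interval, using (13) when $l<J$ and (14) when $l=J$. In both cases

$$
w(I_l)\le R+436\kappa^2d+8\cdot2^{-l}\nu^2 .
$$

Since $R\le r$, we have $\nu^2\le r/64+2\eta^2$. Summing over $l$ gives

$$
w_n\le4370\,\kappa^2RL_A^2+32\eta^2+r/4 .
$$

Under (4) with $C=2\cdot10^4$, this is less than $r/2$. By (9), $\sigma_r<1$, and hence $\rho_n\le3$.

**Step 5: removing the width from the bound.** Split the singular value decomposition as $K=K'+K''$, where $K'$ contains the singular values above $1$. By (9), each of $\operatorname{rank}K'$, $\|K''\|_F^2$ and the nuclear norm of $K''$ is at most $2w_n$. Apply (3) to $A-K'$ and to each rank-one term of $K''$:

$$
16\,|\langle Z,A-K\rangle|\le\sqrt{R+2w_n}\,\big(\|E\|_F+\sqrt{2w_n}\big)+2w_n\le R+5e_n^2 .
$$

Also $|\langle Z',E\rangle|\le\eta e_n\le\frac3{16}e_n^2+\frac43\eta^2$. Hence $\zeta_n\le\frac R{16}+\frac12e_n^2+\frac43\eta^2$. Substituting in (12) with $\rho_n\le3$ gives

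$$
\|E\|_F^2\le e_n^2\le2617\,\kappa^2RL_A+6\eta^2 .\qquad\square
$$

### B.3 Proof of Theorem 3.5

Constants $c,C$ depend only on $\mu,\bar k,q,C_0$. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $X_1,\dots,X_M$ be i.i.d. centered matrices with at most $M$ rows and columns. Suppose that $\|X_j\|\le B_0$, and that $\|\mathbb EX_jX_j^\top\|$ and $\|\mathbb EX_j^\top X_j\|$ are at most $v$. Then, with probability at least $1-M^{-2}$,

$$
\Big\|\frac1M\sum_jX_j\Big\|\le C\Big(\sqrt{\frac{vL}M}+\frac{B_0L}M\Big). \tag{16}
$$

**Moments.** By thinning a common Poisson measure, $\mathbb N$ is contained in the Hawkes process with constant kernel $\bar k$. That process is mixed Poisson with rate $\Theta e^{\bar kt}$, where $\Theta$ is Gamma with shape $\mu/\bar k$ and scale $\bar k$. Indeed, by Gamma–Poisson conjugacy, the mixed process has conditional intensity $\mu+\bar k\cdot\#\{\text{past events}\}$. So $\mathbb N(\mathcal X)$ has an exponential tail, and each factorial moment density of $\mathbb N$ is bounded. Expanding over tuples of at most three distinct events gives

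$$
\mathbb E\Big[(1+\mathbb N(\mathcal X))\Big(\int|h|\,d\mathbb N\Big)^2\Big]\le C\int h^2dx . \tag{17}
$$

Choose $\bar N=\lceil CL\rceil\ge2$ so that, with probability at least $1-1/M$, all trajectories have fewer than $\bar N$ events. Call this event $\Omega$. Choose $C_1$ so that $c_2>\mu+\bar k\bar N$. On $\Omega$, the true intensities $\lambda_j^*=\lambda_j[k^*]$ lie in $(c_1,c_2)$. We apply (16) to integrals stopped at the $\bar N$-th event, which agree with the unstopped integrals on $\Omega$.

**Curvature.** Put $z_j(x)=\int_{t(x')<t(x)}b(x')\,d\mathbb N_j(x')$, so that $\lambda_j[k_K]=\mu+\langle K,bz_j^\top\rangle$. For $x$ in bin $i$, the matrix $b(x)z_j(x)^\top$ is causal and supported on block row $i$. This proves (A1). Define

$$
\hat H(k)=\frac1M\sum_j\int(\lambda_j[k]-\mu)^2\,d\mathbb N_j .
$$

By compensation and (17), $\mathbb E\hat H(k)\le C\|k\|_2^2$. The first two events have joint density at least $\mu^2e^{-\mu-\bar k}$ on the causal triangle. Keeping only the contribution of the second event gives $\mathbb E\hat H(k)\ge c\|k\|_2^2$. Both bounds also hold after stopping.

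View $\hat H(k_\Delta)$ as a quadratic form in the causal entries of $\Delta$. Each stopped summand is positive semidefinite with norm at most $CS^2L^3$. By (1), its mean has eigenvalues in $[c,C]$. Hence (16) applies with $B_0,v\le CS^2L^3$. Since $M\ge CS^2L^4$, with probability at least $1-M^{-2}$ the stopped form satisfies

$$
c\|\mathcal P\Delta\|_F^2\le\hat H(k_\Delta)\le C\|\mathcal P\Delta\|_F^2\quad\text{for all }\Delta. \tag{18}
$$

Everywhere on $\mathbb R$ we have $c_2^{-2}\le-\operatorname{Log}''\le c_1^{-2}$. So on $\Omega$, for $C_2$ large enough, (18) gives (A2) with $\kappa=CL^2$. This is the value of $\kappa$ used in Algorithm 1.

**The score.** On $\Omega$ we have $\nabla f(A)=Z+Z'$, where

$$
\alpha Z=\frac1M\sum_j\int bz_j^\top\Big(dx-\frac{d\mathbb N_j}{\lambda_j^*}\Big),\qquad
\alpha Z'=\frac1M\sum_j\int bz_j^\top\big(\operatorname{Log}'\lambda_j^*-\operatorname{Log}'\lambda_j[k_A]\big)\,d\mathbb N_j .
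$$

By Cauchy–Schwarz, $\alpha|\langle Z',\Delta\rangle|\le c_1^{-2}\hat H(k_\Delta)^{1/2}\hat H(k_A-k^*)^{1/2}$. Markov's inequality gives $\hat H(k_A-k^*)\le Ca^2$ with probability at least $1-\varepsilon$. By (18), we may take $\eta^2=CL^4a^2$.

For $Z$ we use the dyadic partition of hierarchical matrices (Hackbusch, 1999). Divide the causal blocks into the $n$ diagonal blocks and the $n-1$ rectangles (later half) $\times$ (earlier half) of dyadic intervals of bins. Each piece is $Q=I\times I'$, for time intervals of a common length $h_Q$, and $\sum_Qh_Q\le CL$. For every $Y$,

$$
|\langle Z,Y\rangle|\le\sum_Q\|Z_Q\|\sqrt{\operatorname{rank}Y}\,\|Y_Q\|_F\le\Big(\sum_Q\|Z_Q\|^2\Big)^{1/2}\sqrt{\operatorname{rank}Y}\,\|\mathcal PY\|_F .
$$

Let $X$ be the stopped contribution of one trajectory to $\alpha Z_Q$. It is a martingale integral, so $\mathbb EX=0$, and $\|X\|\le CSL^2$. Let $b_I$ and $z_{I'}$ denote the relevant coordinates, of which there are $Sh_Q$ each. By (17), $\mathbb Ez_{I'}z_{I'}^\top\preceq C\cdot\mathrm{Id}$. The martingale isometry and $\lambda^*\ge\mu$ give

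$$
\mathbb EXX^\top\preceq\frac1\mu\int b_Ib_I^\top\,\mathbb E|z_{I'}|^2dx,\qquad
\mathbb EX^\top X\preceq\frac1\mu\int|b_I|^2\,\mathbb Ez_{I'}z_{I'}^\top dx .
$$

Both matrices have norm at most $CSh_Q$. Apply (16) to the fewer than $2n\le M$ pieces. On $\Omega$, outside an event of probability $1/M$,

$$
\alpha^2\sum_Q\|Z_Q\|^2\le C\Big(\frac{SL^2}M+\frac{nS^2L^6}{M^2}\Big)\le\frac{CSL^2}M ,
$$

where we used $n\le S$ and $S^2L^4\le M$. Thus (3) holds for $C_3$ large enough. The total failure probability is at most $\varepsilon+3/M$.

**Proof of (i).** We have $L_A\le CL$, $\kappa^2\le CL^4$ and $\eta^2/\tau^2\le CMa^2/(SL^2)$. So (4) holds. Then (5), (1) and the triangle inequality give (6).

**Proof of (ii).** On $\Omega$, $\|\nabla f(0)\|_F\le CSL^2/\alpha\le CSL^4$. Strong convexity gives $f(0)-\inf f\le CS^2L^8$. Since $\kappa\tau^2\ge cSL^8/M$, the iteration bound of Theorem 3.3 is at most $CSM$.

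**Proof of (iii).** Since $f$ is bounded below, $F$ is coercive. The initial set therefore lies in a compact sublevel set. For small steps, gradient descent stays in that sublevel set, and each step decreases $F$ by at least a fixed multiple of $\|\nabla F\|^2$.

The function $F$ is built piecewise from polynomials and logarithms, so it is definable in the o-minimal structure $\mathbb R_{\exp}$. For such a function, a bounded gradient sequence with this decrease property converges to a critical point (Attouch et al., 2013).

A cutoff outside a neighborhood of the sublevel set makes the Hessian globally bounded without changing the iterates. For a $C^2$ function and a step smaller than the reciprocal of the Hessian bound, the initial values that converge to a point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). So almost every limit is second-order stationary, and (i) applies. $\square$

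### B.4 Proof of Corollary 3.6

Take $q=\lceil s\rceil$ and $n\asymp M^{1/(2s+D)}$. Use tensor products of the same piecewise polynomials in the mark coordinates. Then $S\asymp n^D$, and $s>D/2$ gives $M\ge CS^2L^4$ for large $M$. Projecting each true feature onto the basis gives a matrix $A$ of rank at most $R$, with $\|A\|\le RB^2$ and

$$
\|k_A-k^*\|_2^2\le Cn^{-2s}\le CS/M .
$$

Theorem 3.5 with $\bar k=RB^2$ and $\varepsilon=L^{-7}$ proves the upper bound.

For the lower bound, (17) shows that the Kullback–Leibler divergence between single trajectories with bounded non-negative kernels $k,k'$ is at most

$$
\mu^{-1}\,\mathbb E_k\int(\lambda[k]-\lambda[k'])^2dx\le C\|k-k'\|_2^2 .
$$

Let $h=M^{-1/(2s+D)}$, and let $\psi$ be a positive constant. Let $\phi$ be a sum of any subset of $\asymp h^{-D}$ disjoint non-negative smooth bumps, of width $h$ and height $c_0h^s$, supported in $\{t>1/2\}$. For small $c_0$ these kernels lie in the class.

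The Varshamov–Gilbert lemma gives $\exp(ch^{-D})$ of them at mutual squared distances at least $c\,c_0^2h^{2s}$. Their $M$-sample divergences are at most $Cc_0^2h^{-D}$. For small $c_0$, Fano's method (Tsybakov, 2009, Theorem 2.5) gives the claim. For unrestricted rank, use bumps in all $2D$ variables on $\{t'<1/2<t\}$, with $h=M^{-1/(2s+2D)}$. $\square$

### B.5 Proof of Proposition 4.1

Index rows and columns by $0,\dots,r+1$. Let $Y$ consist of a middle block $Y_m$ on the indices $1,\dots,r$, the entry $Y_{r+1,0}=h$, and zeros elsewhere. Suppose $(U_m,V_m)$ is a local minimizer of the penalized $r\times r$ problem for $Y_m$, with $s_r(U_m)s_r(V_m)>h$. We claim that padding it with zero rows gives a local minimizer of the full problem.

Let $u$ be the last row of $U$ and $v$ the first row of $V$. Near the padded point, the loss outside the middle block is at least

$$
\tfrac12|V_mu|^2+\tfrac12|U_mv|^2+\tfrac12(h-u^\top v)^2\ge\tfrac12h^2 ,
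$$

with equality at the padded point. Both penalties can only increase when rows are added, which proves the claim. The padded minimizer misses the entry $h$ entirely.

**(a)** Take $(Y_m)_{ij}=e^{-(i-j)/r}$, $h=1/(5r)$ and $A=Y$. Then $A$ has rank two and $\|A\|\le3r$, so $h\ge\|A\|/(15r^2)$.

The eigenvalues of the Toeplitz matrix $\Sigma=(e^{-|i-j|/r})$ are at least the minimum of its symbol, which is $\tanh(1/(2r))>2h$. For $\gamma\le h$, put $U_m=V_m=(\Sigma-\gamma I)^{1/2}$. The middle objective is always at least

$$
\sum_i\big[\tfrac12(K_{ii}-1)^2+\gamma K_{ii}\big]\ge r(\gamma-\gamma^2/2),
$$

and this pair attains equality. Since $s_r(U_m)s_r(V_m)>h$, the claim applies.

For $\gamma>h$, we have $\frac\gamma2(|u|^2+|v|^2)+\frac12(h-u^\top v)^2\ge h^2/2$ for all $u,v$. So padding any global minimizer of the middle problem gives a global minimizer, again with error at least $h$.

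**(b)** Put $g=1/(1+r^2)$ and $\sigma=r^2+g$. Take $Y_m=\sigma I$ and $h=r^2/2$. The pair $U_m=V_m=rI$ is stationary. Let $S_\pm$ be the symmetric part of $\dot U\pm\dot V$, and let $N$ be the skew-symmetric part of $\dot U-\dot V$. The Hessian of the middle objective is

$$
r^2\|\mathcal P(S_++N)\|_F^2+g\|N\|_F^2-g^2r^2\|S_+\|_F^2+g^2\|S_-\|_F^2 .
$$

Each diagonal entry of $S_+$ has coefficient $r^2(1-g^2)>0$. Each pair $(y,z)$ of corresponding entries of $S_+$ and $N$ below the diagonal contributes $r^2(y+z)^2+2gz^2-2g^2r^2y^2$. This form is positive definite, since its determinant is $2g^2r^2(1-2g)>0$.

So the Hessian is positive semidefinite, and it vanishes only when $\dot U=\dot V$ is skew-symmetric. These are the tangent directions of the orbit $\{(U_mO,V_mO):O\text{ orthogonal}\}$, and the objective is invariant under this action. The pair is therefore a local minimizer, and the claim applies.

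Define $A$ by replacing the middle block of $Y$ with the rank-one matrix $(\sigma(\sigma r)^{j-i})_{i,j}$. Its diagonal equals $\sigma$, and its entries below the diagonal are at most $1/r$. Hence $A$ has rank two and $\|\nabla f(A)\|_F=\|\mathcal P(A-Y)\|_F\le1$. Its largest entry is $\sigma(\sigma r)^{r-1}$, which gives $r\le L_A\le Cr\log r$. The padded local minimizer has squared error at least $h^2=r^4/4$. $\square$
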